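\documentclass[10pt]{article}
\usepackage{amssymb}
\usepackage{amsmath}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\boproof}{\noindent {\bf Proof. }}
\newcommand{\eoproof}{\hspace*{\fill} $\square$ \vspace{5pt}}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\Q}{\mathbb Q}
\newcommand{\one}{\mathbf 1}
\DeclareMathOperator{\cone}{cone}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\aff}{aff}

\begin{document}
\title{Integral Function Bases of Degree Four}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
By a theorem of Hemmecke and Weismantel, the nonnegative integer
combinations of a set $S\subseteq\Z^n$ can be parametrized by a linear
map exactly when $\cone(S)$ is rational polyhedral. We settle the same
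question for polynomial maps. A parametrization exists exactly when
these combinations form a recursively enumerable set. One map of degree
four then suffices, with no side constraints and with a number of
parameters that depends only on $n$.

Degree four is optimal for every $n\geq2$, even if finitely many maps
and arbitrary sums of their values are allowed. We also characterize
the convex sets whose lattice points form a finite union of polynomial
families.
\end{abstract}

\section{Introduction}

A Hilbert basis turns the implicit description of the lattice points in
a rational polyhedral cone into an explicit one. The points become the
values of a linear map at nonnegative integer arguments
\cite{Schrijver}, and the inequalities that define the cone are no
longer needed. Hemmecke and Weismantel \cite{HW} found the exact range
of this method: a set $S\subseteq\Z^n$ has a finite integral basis if
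and only if $\cone(S)$ is a rational polyhedral cone.

To reach other sets, they proposed to replace generators by polynomial
families of generators, which they called integral function bases.
Their families may leave $S$, so that constraints on the parameters are
needed to keep the values feasible. They pointed out that these
constraints can be as hard as the original ones, and asked for families
that lie entirely in the given set. We call such bases exact.

A different extension was studied more recently by De Loera, Marsters,
Xu and Zhang \cite{DMXZ} and by Blekherman, De Loera, Xu and Zhang
\cite{BDXZ}. They generate the lattice points of a cone from finitely
many orbits of a finitely generated group of symmetries. This succeeds
for the cones of positive semidefinite matrices and for certain Lorentz
cones and irrational polyhedral cones, but fails already for the cone
$x^4+y^4\leq z^4$, $z\geq0$. In number theory, polynomial
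parametrizations with arguments in $\Z$ are known for particular sets,
such as $SL_2(\Z)$ \cite{Vaserstein} and the cofinite subsets of $\Z^n$
\cite{Frisch}. Over the reals, the polyhedra that are polynomial images
of $\R^n$ were determined in \cite{FGU}.

In Section~\ref{sec:exact} we extend the finiteness theorem of \cite{HW}
from linear maps to polynomial maps. For an arbitrary $S\subseteq\Z^n$,
the monoid generated by $S$ has a finite exact basis if and only if its
elements can be listed by an algorithm. In that case it is the image of
a single map of degree four. This covers every cone that is finitely
generated up to symmetry in the above sense, and every convex cone
defined by polynomial inequalities with rational coefficients. The
construction starts from the Davis--Putnam--Robinson--Matiyasevich
theorem \cite{Mat} and from Putnam's idea of using the square of an
equation as a penalty \cite{Putnam}. Putnam's polynomial sends wrong
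arguments to values that have to be discarded. Ours sends them into the
set itself, and a gap lemma keeps its degree at four.

In Section~\ref{sec:cubic} we prove that degree three does not suffice.
The main step is a description of how a nonnegative cubic polynomial can
stay bounded along an unbounded sequence of lattice points.
Section~\ref{sec:convex} treats convex sets that need not be closed
under addition. For those with rational data, it also removes the
correction term from the last theorem of \cite{HW}.

\section{Exact Integral Function Bases}\label{sec:exact}

We write $\Z_+=\{0,1,2,\ldots\}$, and $\langle S\rangle$ for the set of
all finite sums of elements of $S$, including the empty sum $0$. A set
is \emph{recursively enumerable} if some algorithm lists its elements.

\begin{definition}
A {\bf polynomial family} of degree at most $D$ is a set
$T=f(\Z_+^k)\subseteq\Z^n$, where $f$ is a polynomial map of total
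degree at most $D$ with rational coefficients. Polynomial families
$T_1,\ldots,T_m$ form a finite {\bf exact integral function basis}, or
{\bf exact basis}, of $S\subseteq\Z^n$ if
\[
T_1\cup\dots\cup T_m\subseteq S\subseteq
\langle T_1\cup\dots\cup T_m\rangle .
\]
The basis has degree at most $D$ if every $T_i$ has.
\end{definition}

A finite exact basis of degree zero is a finite integral basis in the
sense of \cite{HW}. Its existence is decided by the following theorem.

\begin{theorem}[Hemmecke and Weismantel \cite{HW}]\label{thm:HW}
A set $S\subseteq\Z^n$ has a finite integral basis if and only if
$\cone(S)$ is a rational polyhedral cone.
\end{theorem}

Equivalently, $\langle S\rangle=f(\Z_+^k)$ for some linear map $f$ if and
only if $\cone(S)$ is rational polyhedral. Here $k$ cannot be bounded in
terms of $n$, as the sets $\{(1,0),(1,1),\ldots,(1,m)\}$ show. Our main
result is the following.

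\begin{theorem}\label{thm:main}
For every $n$ there is a number $k(n)$ with the following properties.
\begin{itemize}
\item[{\bf (a)}] For every $S\subseteq\Z^n$ the following are equivalent.
\begin{itemize}
\item[(i)] $\langle S\rangle$ has a finite exact basis.
\item[(ii)] $\langle S\rangle$ is recursively enumerable.
\item[(iii)] $\langle S\rangle=f(\Z_+^{k(n)})$ for a polynomial map $f$
of degree at most $4$ with integer coefficients.
\end{itemize}
\item[{\bf (b)}] Let $S\subseteq\Z^n$ be nonempty and recursively
enumerable. If $S$ is closed under addition, or contains all lattice
points of a translate of an $n$-dimensional convex cone, then $S$ itself
is the image of a map as in (iii).
\item[{\bf (c)}] For every $n\geq2$ there is a closed convex cone
$K\subseteq\R^n$ such that $K\cap\Z^n$ is decidable but has no finite
exact basis of degree at most $3$. For $n\geq5$, the cone can be defined
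by linear and quadratic inequalities with integer coefficients.
\end{itemize}
\end{theorem}

We prove (a) and (b) in this section and (c) in the next. The first
ingredient is classical.

\begin{theorem}[Davis, Putnam, Robinson and Matiyasevich, see \cite{Mat}]
\label{thm:DPRM}
For every $d$ there is an $m\geq d$ such that each recursively enumerable
set $R\subseteq\Z_+^d$ is the projection to the first $d$ coordinates of
a set $\{y\in\Z_+^m:h_1(y)=\dots=h_r(y)=0\}$, where the $h_l\in\Z[y]$
have degree at most $2$.
\end{theorem}

The usual statement has one equation of unrestricted degree. To obtain
this form, apply it to a universal recursively enumerable subset of
$\Z_+^{1+d}$, lower the degree by Skolem's device of naming products by
new variables, and fix the first coordinate.

The quartic $\sum h_l^2$ detects the solutions, but it may be as small as
$1$ at very large non-solutions. We need a penalty that is large whenever
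it is nonzero. Multiplying by $1+\sum y_i$ would give degree five. The
next lemma avoids this loss.

\begin{lemma}\label{lem:gap}
Let $h_1,\ldots,h_r\in\Z[y_1,\ldots,y_m]$ have degree at most $2$, and
put $A=1+y_1+\dots+y_m$. There is a polynomial $P(y,w)$ of degree at most
$4$ with integer coefficients, where $w$ has $2m+1$ components, such that
for all $y\in\Z_+^m$:
\begin{itemize}
\item[{\bf (a)}] $h_1(y)=\dots=h_r(y)=0$ if and only if $P(y,w)=0$ for
some $w\in\Z_+^{2m+1}$;
\item[{\bf (b)}] for every $w\in\Z_+^{2m+1}$, either $P(y,w)=0$ or
$P(y,w)\geq A^2$.
\end{itemize}
\end{lemma}

\boproof
Let $w=(p_1,\ldots,p_m,q_1,\ldots,q_m,B)$ and $h_0=B-A^2-A$. For
$l=0,\ldots,r$ write $h_l=\sum_{i,j}c_{lij}y_iy_j+\ell_l$, with $\ell_l$
affine in $(y,B)$, and put
\[
\tilde h_l=\sum_{i,j}c_{lij}\,p_iy_j+A\ell_l .
\]
Then $\tilde h_l$ has degree at most $2$, and it equals $Ah_l$ whenever
$p=Ay$. Define
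\[
P=h_0^2+\sum_{i=1}^m\Big((p_i-Ay_i)^2+(q_i-By_i)^2+(Bp_i-Aq_i)^2\Big)
+\sum_{l=0}^r\tilde h_l^{\,2}.
\]
If $y$ solves the system, then $B=A^2+A$, $p=Ay$, $q=By$ gives $P=0$.

Now suppose that $P(y,w)<A^2$. Each of the integers that are squared in
$P$ then has absolute value at most $A-1$. The bound on $h_0$ gives
$B>A^2$. Fix $i$ and put $e=p_i-Ay_i$ and $e'=q_i-By_i$. Since
$Be-Ae'=Bp_i-Aq_i$, we have
\[
B|e|\leq A(A-1)+(A-1)<B,
\]
so $e=0$. The same identity now gives $A|e'|\leq A-1$, so $e'=0$. Thus
$p=Ay$ and $q=By$. It follows that $A|h_l|=|\tilde h_l|\leq A-1$, so
$h_l=0$ for $l=0,\ldots,r$. Hence $y$ solves the system and $P(y,w)=0$.
This proves both parts.
\eoproof

The last ingredient is a place to which wrong arguments can be sent.

\begin{definition}\label{def:escape}
A set $S\subseteq\Z^n$ has an {\bf escape curve} of degree at most
$D\geq1$ if there are a subgroup $\Lambda\subseteq\Z^n$, a point
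$b\in\Z^n$ and $c_1,\ldots,c_D\in\Lambda$ such that
$S\subseteq b+\Lambda$ and
\[
b+u+tc_1+\dots+t^Dc_D\in S
\]
for all integers $t\geq1$ and all $u\in\Lambda$ with $\|u\|\leq t$.
\end{definition}

It suffices to check this for large $t$ and for $\|u\|\leq\delta t$, with
a fixed $\delta>0$. Indeed, one can then replace $t$ by $Nt$ for a large
integer $N$.

\begin{theorem}\label{thm:escape}
For every $n$ there is a number $k(n)$ such that each recursively
enumerable set $S\subseteq\Z^n$ with an escape curve of degree at most
$D$ equals $f(\Z_+^{k(n)})$ for a polynomial map $f$ of degree at most
$4D$ with integer coefficients.
\end{theorem}

\boproof
Let $\lambda_1,\ldots,\lambda_n$ generate $\Lambda$ as a group, and put
$\pi(y)=\sum_{i=1}^n(y_i-y_{n+i})\lambda_i$. The set
$R=\{y\in\Z_+^{2n}:b+\pi(y)\in S\}$ is recursively enumerable, and
$b+\pi(R)=S$. Describe $R$ as in Theorem~\ref{thm:DPRM}, with $m$
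depending only on $n$, and take $A$ and $P$ from Lemma~\ref{lem:gap}.
Regard $\pi$ as a function on $\Z_+^m$, and choose an integer $N\geq1$
with $\|\pi(y)\|\leq NA$ for all $y\in\Z_+^m$. Put $k(n)=3m+1$ and
\[
f(y,w)=b+\pi(y)+\sum_{i=1}^D\big(NP(y,w)\big)^i c_i .
\]
The values of $f$ at the zeros of $P$ are exactly the points of
$b+\pi(R)=S$. At any other argument, the integer $t=NP$ satisfies
$t\geq NA^2\geq\max(1,\|\pi(y)\|)$. So $f(y,w)\in S$ by
Definition~\ref{def:escape}.
\eoproof

\noindent{\bf Proof} of Theorem~\ref{thm:main}(a) and (b). For (b), it
suffices to find an escape curve of degree one.

Let $S$ be closed under addition. We use the familiar fact that such a
set contains all points of its group in a shifted cone, compare
\cite{KK}. The group $\Lambda$ generated by $S$ is generated by finitely
many $s_1,\ldots,s_r\in S$. Expressing a basis of $\Lambda$ in these
generators, we find $C>0$ such that each $u\in\Lambda$ can be written as
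$\sum m_is_i$ with integers $|m_i|\leq C\|u\|$. Take $b\in S$ and
$c_1=\sum s_i$. If $\|u\|\leq t/C$, then
$b+u+tc_1=b+\sum(t+m_i)s_i\in S$.

Next let $S\supseteq(a+K)\cap\Z^n$ for an $n$-dimensional convex cone
$K$. Take $\Lambda=\Z^n$, $b=0$, and a lattice point $c_1$ in the
interior of $K$. For some $\delta>0$ we have $c_1+(u-a)/t\in K$ whenever
$t$ is large and $\|u\|\leq\delta t$. For $u\in\Z^n$ this gives
$u+tc_1\in S$, and (b) follows.

In (a), the implication from (iii) to (i) is trivial. If (i) holds, then
$\langle S\rangle=\langle T_1\cup\dots\cup T_m\rangle$, and an algorithm
can list all these sums. Finally, (ii) implies (iii) by part (b) applied
to $\langle S\rangle$.
\eoproof

\begin{example}
The set $S_d=\{(x,y)\in\Z_+^2:x\leq y^d\}$, $d\geq2$, has no finite
integral basis, since $\cone(S_d)$ is not closed. The integral function
bases given for $S_2$ in \cite{HW} need a side constraint. An exact one
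is given by
\[
f(x,y,s)=\big(x,\;y+x\,(y^d-x-s)^2\big),\qquad (x,y,s)\in\Z_+^3.
\]
The arguments with $y^d=x+s$ give precisely the points of $S_d$. At any
other argument the second component is at least $x$, so the value again
lies in $S_d$. This map has degree $2d+1$. As $S_d$ is closed under
addition, Theorem~\ref{thm:main} lowers the degree to $4$ for every $d$.
\end{example}

\begin{remark}
If $S$ is given by polynomial inequalities with rational coefficients,
slack variables and names for products give the quadratic system
directly. The map $f$ is then explicit and Theorem~\ref{thm:DPRM} is not
needed, although the number of parameters depends on the description.

If the degree is not restricted, $n+10$ parameters always suffice in
Theorem~\ref{thm:escape}. Use $\pi(y)=\sum_i(y_i-y_0)\lambda_i$ on
$\Z_+^{n+1}$, define $R$ accordingly, and let $J:\Z_+^{n+1}\to\Z_+$ be an
injective polynomial with integer coefficients. By Matiyasevich's nine
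unknowns theorem \cite{Jones}, there is an integer polynomial $Q$ such
that $a\in J(R)$ if and only if $Q(a,w)=0$ for some $w\in\Z_+^9$. The
proof goes through with $P=(1+\sum y_i)\,Q(J(y),w)^2$.
\end{remark}

\section{Cubic Bases. Structure and Counterexamples}\label{sec:cubic}

A cubic family inside a cone yields, for each valid linear inequality, a
cubic polynomial that is nonnegative on $\Z_+^k$. If the family contains
infinitely many points near the boundary hyperplane, this polynomial is
bounded along an unbounded sequence. We show that this is very
restrictive. We use successive limit directions of the sequence together
with Dirichlet's approximation theorem, as Del Pia \cite{DelPia} does in
his study of unbounded integer cubic programs.

Below, $\partial_v$ is the derivative in direction $v$, and
$\one=(1,\ldots,1)$. The letter $C$ denotes constants that may change
from line to line. A polynomial $q$ is \emph{$V$-invariant}, for a linear
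subspace $V$, if $\partial_vq=0$ for all $v\in V$. The degree of
$F(x+\tau v)$ in $\tau$ is always taken with $x$ as an indeterminate.

\begin{lemma}\label{lem:basic}
Let $F\in\R[x_1,\ldots,x_k]$ be nonnegative on $\Z_+^k$.
\begin{itemize}
\item[{\bf (a)}] If $v\in\R_+^k$ and $F(x+\tau v)$ has degree at most $d$
in $\tau$, then the coefficient $c(x)$ of $\tau^d$ is nonnegative on
$\Z_+^k$.
\item[{\bf (b)}] On $\R_+^k$ we have $F(z)\geq-C$ if $\deg F\leq2$, and
$F(z)\geq-C(1+\|z\|)$ if $\deg F\leq3$.
\end{itemize}
\end{lemma}

\boproof
By Dirichlet's theorem there are $\tau_l\to\infty$ and $u_l\in\Z_+^k$
with $u_l-\tau_lv\to0$. For $x\in\Z_+^k$ we get
$0\leq\tau_l^{-d}F(x+u_l)\to c(x)$, which is (a).

For (b), write $z$ as a convex combination of the vertices of a unit
lattice cube in $\R_+^k$. Expand $F$ around $z$ and average its values at
the vertices with these weights. The average is nonnegative and the
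linear terms cancel. The higher terms are $O(1)$ if $\deg F\leq2$, and
$O(1+\|z\|)$ if $\deg F\leq3$.
\eoproof

\begin{lemma}\label{lem:seq}
Let $k\geq1$, and let $(x_j)$ be a sequence in $\Z_+^k$ all of whose
coordinates tend to infinity. After passing to a subsequence, we can
write
\begin{equation}\label{eq:seq}
x_j=b_j+t_{1j}r_1+\dots+t_{sj}r_s
\end{equation}
with the following properties, where $V$ is the span of $r_1,\ldots,r_s$.
\begin{itemize}
\item[{\bf (a)}] All $r_i$ lie in $\R_+^k$, and all coordinates of $r_s$
are positive. The $b_j$ satisfy $b_j\geq\one$ and converge to a point
$b$. The $t_{ij}$ are positive, $t_{sj}\to\infty$, and
$t_{i+1,j}/t_{ij}\to0$ for $i<s$.
\item[{\bf (b)}] There is a rational affine subspace $E$ containing $b$
and all $b_j$ such that every $V$-invariant polynomial that is
nonnegative on $\Z_+^k$ is nonnegative on $E$.
\end{itemize}
\end{lemma}

\boproof
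Pass to a subsequence with $x_j/\|x_j\|\to r_1$, and subtract from $x_j$
its orthogonal projection $t_{1j}r_1$. The remainder is $o(t_{1j})$. If
it is unbounded, pass to a subsequence on which its norm tends to
infinity, and repeat. The directions obtained are orthogonal, so after
$s\leq k$ steps the remainder $b_j$ is bounded. We may assume that it
converges.

Every coordinate of $x_j$ tends to $+\infty$. So in each coordinate some
$r_i$ is nonzero, and the first such $r_i$ is positive there. For
$i=1,\ldots,s-1$ in turn, replace $r_{i+1}$ by $r_{i+1}+Nr_i$ and
$t_{ij}$ by $t_{ij}-Nt_{i+1,j}$, with $N$ large. This makes each $r_i$
nonnegative, and its support becomes the union of the supports of the
original $r_1,\ldots,r_i$. Finally, move a fixed multiple of $r_s$ into
$b_j$ and discard finitely many $j$. This gives (a).

Let $U$ be the smallest rational subspace containing $V$. The image of
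$\Z^k$ in $\R^k/U$ is discrete, and $x_j\equiv b_j$ modulo $U$. After
discarding finitely many $j$, all $x_j$ and $b_j$ therefore lie in one
translate $E$ of $U$. By Kronecker's theorem, the closure of $\Z^k+V$ is
$\Z^k+U$, which contains $E$. The set $\Z_+^k+V$ has the same closure.
Indeed, take $u_l$ and $\tau_l$ as in the previous proof with $v=r_s$.
For $x\in\Z^k$, the point $x+u_l$ is eventually nonnegative, and
$x+u_l-\tau_lr_s\to x$. Now (b) follows by continuity.
\eoproof

\begin{theorem}\label{thm:structure}
Let $(x_j)$ be written as in Lemma~\ref{lem:seq}. Let $F$ be a real
polynomial that is nonnegative on $\Z_+^k$ and for which $F(x_j)$ is
bounded.
\begin{itemize}
\item[{\bf (a)}] If $\deg F\leq2$, then $F$ is $V$-invariant.
\item[{\bf (b)}] If $\deg F\leq3$, then each $q_i=\partial_{r_i}F$ is
$V$-invariant, is nonnegative on $\Z_+^k$, and vanishes at $b$. In
particular, $\partial_v^2F=0$ for all $v\in V$.
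\end{itemize}
\end{theorem}

\boproof
We treat $r_1,\ldots,r_s$ in this order. In step $i$ we abbreviate
\[
r=r_i,\qquad t=t_{ij},\qquad z=b_j+\sum_{l>i}t_{lj}r_l .
\]
Thus $z\geq\one$, and $\|z\|=o(t)$ as $j\to\infty$.

For (a), suppose that $\partial_{r_l}F=0$ for $l<i$. Then
\[
F(x_j)=F(z+tr)=ct^2+\ell(z)t+F(z),
\]
where $c$ is a constant and $\ell=\partial_rF$ is affine. Dividing by
$t^2$ shows that $c=0$. By Lemma~\ref{lem:basic}(a), $\ell$ is
nonnegative on $\Z_+^k$, so all its coefficients are nonnegative. If
$\ell\neq0$, then $\ell(z)\geq\ell(\one)>0$. Since $F(z)\geq-C$, this
would give $F(x_j)\to\infty$. Hence $\partial_rF=0$.

For (b), suppose that the claim holds for $q_1,\ldots,q_{i-1}$. Then
\[
F(x_j)=F(z+tr)+\sum_{l<i}t_{lj}q_l(x_j)\geq F(z+tr).
\]
With $q=q_i$, $\ell=\frac12\partial_r^2F$ and a constant $c$, we thus
have
\begin{equation}\label{eq:cubic}
F(z+tr)=ct^3+\ell(z)t^2+q(z)t+F(z)\leq C.
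\end{equation}
Dividing by $t^3$ gives $c\leq0$, and Lemma~\ref{lem:basic}(a) gives
$c\geq0$. So $c=0$, and as before the affine function $\ell$ has
nonnegative coefficients.

Assume that $\ell\neq0$. Let $z'$ arise from $z$ by setting to zero each
coordinate that has a positive coefficient in $\ell$. As
$\ell(z)\geq\ell(\one)>0$, we have
\begin{equation}\label{eq:dist}
1+\|z-z'\|\leq C\ell(z).
\end{equation}
Let $\hat F$, $\hat q$, $\hat\ell$ be the homogeneous parts of $F$, $q$,
$\ell$ of degrees $3$, $2$, $1$. Then $\hat\ell(z')=0$, and $\hat F$ is
nonnegative on $\R_+^k$ by Lemma~\ref{lem:basic}(b). Consequently
\[
0\leq\hat F(z'+\tau r)=\hat q(z')\tau+\hat F(z')
\quad\text{for all }\tau\geq0,
\]
so $\hat q(z')\geq0$. Together with (\ref{eq:dist}), this gives
\[
q(z)\geq\hat q(z')-C\|z\|\,(1+\|z-z'\|)\geq-C\|z\|\,\ell(z).
\]
Using Lemma~\ref{lem:basic}(b) once more, we obtain
\[
F(z+tr)\geq\ell(z)\,t\,(t-C\|z\|)-C\|z\|\to\infty,
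\]
which contradicts (\ref{eq:cubic}). Hence $\ell=0$.

Now $q$ is nonnegative on $\Z_+^k$ by Lemma~\ref{lem:basic}(a).
Moreover, $\partial_rq=2\ell=0$, and $\partial_{r_l}q=\partial_rq_l=0$
for $l<i$. Therefore
\[
0\leq q(x_j)=q(z)=\frac{F(z+tr)-F(z)}{t}\leq\frac{C\|z\|}{t}\to0 .
\]
Part (a), applied to $q$, shows that $q$ is $V$-invariant. So
$q(b_j)=q(x_j)\to0$, that is, $q(b)=0$.
\eoproof

We apply this theorem to two cones. The first one lies in the plane.

\begin{theorem}\label{thm:slope}
If $\alpha>0$ is transcendental, then
$S_\alpha=\{(g,h)\in\Z_+^2:h\leq\alpha g\}$ has no finite exact basis of
degree at most $3$.
\end{theorem}

\boproof
Assume that there is such a basis. The linear form $\alpha g-h$ is
nonnegative on $S_\alpha$ and takes arbitrarily small positive values
there. It must therefore take arbitrarily small positive values on one
of the families, say on the image of $(G,H)$. Put $F_\beta=\beta G-H$ for
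$\beta\in\R$, and choose arguments $x_j$ with $0<F_\alpha(x_j)\to0$. Only
finitely many points of $S_\alpha$ have $g$ below a given bound, so
$G(x_j)\to\infty$.

Along a subsequence, each coordinate of $x_j$ is constant or tends to
infinity. We substitute the constant coordinates into $G$ and $H$. At
least one coordinate remains, so Lemma~\ref{lem:seq} applies, and so does
Theorem~\ref{thm:structure}(b) with $F=F_\alpha$.

By Tarski's quantifier elimination \cite{Tarski}, a subset of $\R$ defined
by a first-order formula over the ordered field $\R$ with rational
coefficients is a finite union of algebraic points and of intervals with
algebraic or infinite endpoints. If it contains $\alpha$, it therefore
contains some $\beta<\alpha$. We use this twice.

First, consider the statement that there is a $C$ with
$F_\beta(z)\geq-C(1+\|z\|)$ on $\R_+^k$. It holds for $\beta=\alpha$ by
Lemma~\ref{lem:basic}(b), and hence for some $\beta<\alpha$. The same
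lemma bounds $G$ from below, and so
\[
-C(1+\|z\|)\leq(\alpha-\beta)G(z)\leq F_\alpha(z)+C(1+\|z\|)
\quad\text{on }\R_+^k.
\]
Let $v\in V\cap\R_+^k$ and $x\in\R_+^k$. As $F_\alpha(x+\tau v)$ is affine
in $\tau$, we get $G(x+\tau v)=O(\tau)$ for $\tau\to\infty$. Thus
$\partial_v^2G=0$, and then also $\partial_v^2H=0$. In other words,
\[
V\cap\R_+^k\subseteq
Z:=\{v\in\R_+^k:\partial_v^2G=\partial_v^2H=0\}.
\]

Now let $v\in Z$ be arbitrary. Each $q_i=\partial_{r_i}F_\alpha$ is
bounded below on $\R_+^k$ by Lemma~\ref{lem:basic}(b), and hence on
$\R_+^k+V=\R^k$. Since
$\partial_v^2q_i=\partial_{r_i}\partial_v^2F_\alpha=0$, it is affine on
every line of direction $v$, and thus constant on it. So
$\partial_{r_i}\partial_vF_\alpha=0$ for all $i$, that is,
$\partial_vF_\alpha$ is $V$-invariant. It is nonnegative on $\Z_+^k$ by
Lemma~\ref{lem:basic}(a), and hence on $E$. We have shown that
\[
\partial_vF_\beta(x)\geq0\quad\text{for all }v\in Z\text{ and }x\in E
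\]
holds for $\beta=\alpha$. As $Z$ and $E$ are defined over $\Q$, it holds
for some $\beta<\alpha$ as well. For this $\beta$ and $v=x_j-b_j\in Z$,
we find
\[
F_\beta(x_j)=F_\beta(b_j)+\partial_vF_\beta(b_j)\geq F_\beta(b_j)\geq-C.
\]
Hence $(\alpha-\beta)G(x_j)=F_\alpha(x_j)-F_\beta(x_j)$ is bounded above,
a contradiction.
\eoproof

The obstruction also occurs with integer data, as the second cone shows.

\begin{theorem}\label{thm:soc}
The lattice points of the closed convex cone
\[
K=\{(g_0,\ldots,g_4)\in\R_+^5:\;
g_1^2\leq g_0g_2,\;\;g_2^2\leq g_1g_3,\;\;g_3^2\leq g_2g_4\}
\]
have no finite exact basis of degree at most $3$.
\end{theorem}

\boproof
Assume that there is such a basis. On $K$, $g_0=0$ implies $g_1=0$. So
whenever $(1,j,j^2,j^3,j^4)$ is written as a sum of lattice points of
$K$, one summand has $(g_0,g_1)=(1,j)$. Hence one of the maps, say
$(G_0,\ldots,G_4)$, has arguments $x_j$ with $G_0(x_j)=1$ and
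$G_1(x_j)\to\infty$. As in the previous proof, we may apply
Lemma~\ref{lem:seq}, and Theorem~\ref{thm:structure}(b) with $F=G_0$. The
inequalities of $K$ show that all $G_l(x_j)$ are positive for large $j$.
So no $G_l$ is the zero polynomial.

Let $v\in V\cap\R_+^k$. Let $d_l$ be the degree of $G_l(x+\tau v)$ in
$\tau$, and let $c_l(x)$ be its leading coefficient. We claim that
\[
2d_l\leq d_{l-1}+d_{l+1}\qquad(l=1,2,3).
\]
Otherwise Lemma~\ref{lem:basic}(a), applied to $G_{l-1}G_{l+1}-G_l^2$,
would give $-c_l^2\geq0$ on $\Z_+^k$, and so $c_l=0$. Thus the integers
$d_l-d_{l-1}$ are nondecreasing in $l$. We know that $d_0\leq1$ and
$d_4\leq3$. If $d_1>d_0$, then $d_4\geq d_0+4$. So $d_1\leq1$. If
$d_2\geq2$, then $d_2>d_1$ and $d_4\geq d_2+2\geq4$. So $d_2\leq1$.

Hence $\partial_v^2G_l=0$ for $l=0,1,2$. Taking for $v$ the vectors $r_i$
and their pairwise sums, we see that the polynomials
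\[
q_i=\partial_{r_i}G_0,\qquad p_i=\partial_{r_i}G_1,\qquad
u_i=\partial_{r_i}G_2
\]
are $V$-invariant. Apply Lemma~\ref{lem:basic}(a) in direction $r_i$ to
$G_0$ and $G_1$ with $d=1$, and to $G_0G_2-G_1^2$ with $d=2$. By
Lemma~\ref{lem:seq}(b), we obtain
\[
q_i\geq0,\qquad p_i\geq0,\qquad p_i^2\leq q_iu_i\qquad\text{on }E.
\]
In particular, $p_i$ vanishes at every zero of $q_i$ in $E$, and $b$ is
such a zero. A nonnegative polynomial of degree at most $2$ on $E$ that
vanishes at $b$ is a positive semidefinite quadratic form in $x-b$. So
$q_i$ and $p_i$ are such forms, and the kernel of the first lies in the
kernel of the second. It follows that $p_i\leq Cq_i$ on $E$. By
(\ref{eq:seq}),
\[
G_1(x_j)-G_1(b_j)=\sum_it_{ij}p_i(b_j)
\leq C\sum_it_{ij}q_i(b_j)=C\big(G_0(x_j)-G_0(b_j)\big).
\]
The right-hand side is bounded, and so is $G_1(b_j)$. This contradicts
$G_1(x_j)\to\infty$.
\eoproof

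\noindent{\bf Proof} of Theorem~\ref{thm:main}(c). Take the cone of
Theorem~\ref{thm:slope} with $\alpha$ equal to Euler's number, or the cone
of Theorem~\ref{thm:soc}. In both cases the set of lattice points is
decidable. In higher dimensions, take the product with an orthant. An
exact basis of the product would project to an exact basis of the first
factor, without increase of degree.
\eoproof

For $n=1$ every $\cone(S)$ is rational polyhedral, so linear maps suffice
by Theorem~\ref{thm:HW}. The optimal degree in
Theorem~\ref{thm:main}(a)(iii) is thus known in every dimension.

\section{Convex Sets. Criterion and Examples}\label{sec:convex}

If the families are to lie in $S$ rather than in $\langle S\rangle$, some
hypothesis beyond recursive enumerability is needed, even for convex
semi-algebraic sets.

\begin{example}
Let $S=\{(1,x,y)\in\Z^3:0\leq y-\sqrt2\,x\leq1\}$. On a polynomial family
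contained in $S$, the function $y-\sqrt2\,x$ is a bounded polynomial in
the parameters, and hence constant. The family is therefore a single
point. Since $S$ is infinite and contains no sum of two or more of its
points, it has no finite exact basis.
\end{example}

On the other hand, a single polynomial map whose values span a convex set
affinely produces an escape curve. Throughout this section, $D\geq1$.

\begin{lemma}\label{lem:span}
Let $K\subseteq\R^n$ be convex, and let $g$ be a polynomial map of degree
at most $D$ with rational coefficients such that
$g(\Z_+^d)\subseteq K\subseteq\aff g(\Z_+^d)$. If $S=K\cap\Z^n$ is
nonempty and recursively enumerable, then $S$ is a polynomial family of
degree at most $4D$.
\end{lemma}

\boproof
Write $g(y)=a_0+\sum_\mu y^\mu a_\mu$, where $1\leq|\mu|\leq D$, and let
$L$ be the span of the $a_\mu$. Then $K\subseteq a_0+L$. No nonzero
polynomial of degree at most $D$ vanishes on $\{0,\ldots,D\}^d$. So the
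vectors $(y^\mu)_\mu$, for $y$ in this grid, have a full-dimensional
convex hull. It contains a cube with a rational center $(\beta_\mu)_\mu$
and some side length $2\varepsilon>0$.

Let $t\geq1$ be an integer. Taking the corresponding convex combinations
of the points $g(ty)$, we find that $K$ contains all points
\[
a_0+\sum_\mu t^{|\mu|}(\beta_\mu+\eta_\mu)a_\mu,
\qquad|\eta_\mu|\leq\varepsilon.
\]
As $t^{|\mu|}\geq t$, there is a $\delta>0$, independent of $t$, such that
\[
a_0+w+\sum_\mu t^{|\mu|}\beta_\mu a_\mu\in K
\quad\text{for all }w\in L\text{ with }\|w\|\leq\delta t.
\]
Take $b\in S$ and $\Lambda=L\cap\Z^n$. Choose an integer $N$ with
$\delta N\geq1+\|b-a_0\|$ for which all $N\beta_\mu a_\mu$ are integral.
Replacing $t$ by $Nt$ and putting $w=b-a_0+u$, we see that the vectors
$c_i=N^i\sum_{|\mu|=i}\beta_\mu a_\mu$ satisfy
Definition~\ref{def:escape}. Now apply Theorem~\ref{thm:escape}.
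\eoproof

Theorem~\ref{thm:HW} passes from finitely many generators over the reals
to finitely many generators over the integers. Part (a) of the next
theorem does the same for polynomial families and convex hulls.

\begin{theorem}\label{thm:convex}
Let $K\subseteq\R^n$ be convex and let $S=K\cap\Z^n$.
\begin{itemize}
\item[{\bf (a)}] $S$ is a finite union of polynomial families if and only
if $\conv(S)=\conv(T_1\cup\dots\cup T_m)$ for finitely many polynomial
families $T_i$. If these have degree at most $D$, then families of degree
at most $4D$ suffice for $S$.
\item[{\bf (b)}] If $K=\{x:p_1(x)\leq0,\ldots,p_m(x)\leq0\}$ with convex
polynomials $p_l\in\Q[x]$, then $S$ is a finite union of polynomial
families.
\item[{\bf (c)}] If $K=g(\R_+^d)$ for a polynomial map $g$ of degree at
most $D$ with rational coefficients, then $S$ is empty or a single
polynomial family of degree at most $4D$.
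\end{itemize}
In each case the families form an exact basis of $S$.
\end{theorem}

\boproof
In (a), necessity is clear. For sufficiency, let $T_i=f_i(\Z_+^{k_i})$.
For each nonempty $I\subseteq\{1,\ldots,m\}$, let
$K_I=\conv\bigcup_{i\in I}T_i\subseteq K$, and let $L_I$ be the sum of the
direction spaces of $\aff T_i$, $i\in I$. The subspace $L_I$ is rational,
and the image of $K_I$ in $\R^n/L_I$ is a polytope. So only finitely many
translates of $L_I$ contain a lattice point of $K_I$.

Let $s\in S$. By Carath\'eodory's theorem, $s$ is a convex combination of
affinely independent points of $\bigcup T_i$ with positive weights, and
these weights are rational. Assign each of the points to a family that
contains it. Let $I$ be the set of indices used, and let $\lambda_i>0$ be
the total weight assigned to $T_i$. The map
\[
g\big((y_i)_{i\in I}\big)=\sum_{i\in I}\lambda_if_i(y_i)
\]
sends nonnegative integer arguments into $K_I$, and the affine hull of
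these values is $s+L_I$. The lattice points of $K_I\cap(s+L_I)$ are
recursively enumerable, since we can list all rational convex
combinations of points of the $T_i$. By Lemma~\ref{lem:span} they form a
polynomial family of degree at most $4D$, which lies in $S$ and contains
$s$. Only finitely many sets $K_I\cap(s+L_I)$ occur, and (a) follows.

We prove (b) by induction on $n$. If $K$ is bounded, and in particular if
$n=0$, then $S$ is finite. Otherwise $K$ contains a half-line with some
direction $r\neq0$. Each $p_l$ is bounded above on it, and by convexity
$p_l$ is nonincreasing on every line of direction $r$. A convex
nonincreasing polynomial on $\R$ is affine, so
$p_l(x+\tau r)=p_l(x)+\tau\,\partial_rp_l(x)$. This is convex in $x$ for
every real $\tau$. Hence $\partial_rp_l$ is both convex and concave, and
being nonpositive, it is constant.

The vectors $r$ for which all $\partial_rp_l$ are nonpositive constants
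form a rational polyhedral cone. After a unimodular change of
coordinates, we may thus assume that $r=e_n$. Then
$p_l(x',x_n)=\bar p_l(x')-c_lx_n$ with rational $c_l\geq0$. By induction,
the lattice points of
\[
\{x'\in\R^{n-1}:\bar p_l(x')\leq0\text{ for all }l\text{ with }c_l=0\}
\]
form a finite union of families $T'=g'(\Z_+^d)$. For each of them, choose
$h\in\Q[y]$ with $h\geq\bar p_l(g')/c_l$ whenever $c_l>0$, for instance
the sum of the polynomials $1+(\bar p_l(g')/c_l)^2$. The map
$(y,u)\mapsto(g'(y),h(y)+u)$ sends $\Z_+^{d+1}$ into $K$, and the affine
hull of its values is $\aff(T')\times\R$. By Lemma~\ref{lem:span}, the
decidable set $S\cap(\aff(T')\times\R)$ is empty or a polynomial family.
These finitely many sets cover $S$.

In (c), the set $S$ is decidable by Tarski's theorem \cite{Tarski}, and
$g(\R_+^d)\subseteq\aff g(\Z_+^d)$ because no nonzero polynomial vanishes
on $\Z_+^d$. So Lemma~\ref{lem:span} applies.
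\eoproof

For $K=g(\R_+^d)$, the last theorem of \cite{HW} writes each lattice point
as $g(\lambda)+v$, with a correction term $v$ bounded by polynomials of
smaller degree. Not every such sum needs to lie in $K$. When $K$ is
convex and $g$ has rational coefficients, part (c) replaces this
relaxation by an exact parametrization $f$. For any objective function
$p$, optimizing $p$ over $K\cap\Z^n$ is then the same as optimizing
$p\circ f$ over all nonnegative integer vectors. This is a statement about
representations, and we make no claim about running times.

Two questions remain open. For irrational algebraic $\alpha>0$, the set
$S_\alpha$ has an exact basis of degree at most four, but the proof of
Theorem~\ref{thm:slope} does not apply. What is the least degree in this
case? And while the bound $4D$ of Theorem~\ref{thm:escape} is optimal for
$D=1$, we do not know whether it is optimal for larger $D$.

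\begin{thebibliography}{99}

\bibitem{BDXZ}
G.~Blekherman, J.~A.~De Loera, L.~Xu, and S.~Zhang. Semigroups of integer
points in convex cones. arXiv:2504.15537, 2025.

\bibitem{DMXZ}
J.~A.~De Loera, B.~Marsters, L.~Xu, and S.~Zhang. Integer points in
arbitrary convex cones: the case of the PSD and SOC cones.
arXiv:2403.09927, 2024.

\bibitem{DelPia}
A.~Del Pia. A geometric characterization of unbounded integer cubic
optimization problems via thin rays. arXiv:2511.02983, 2025.

\bibitem{FGU}
J.~F.~Fernando, J.~M.~Gamboa, and C.~Ueno. Unbounded convex polyhedra as
polynomial images of Euclidean spaces. \textit{Ann. Sc. Norm. Super. Pisa
Cl. Sci.} (5) \textbf{19} (2019), 509--565.

\bibitem{Frisch}
S.~Frisch. Remarks on polynomial parametrization of sets of integer
points. arXiv:0706.0292, 2007.

\bibitem{HW}
R.~Hemmecke and R.~Weismantel. Integral function bases.
arXiv:math/0410225, 2004.

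\bibitem{Jones}
J.~P.~Jones. Universal Diophantine equation. \textit{Journal of Symbolic
Logic} \textbf{47} (1982), 549--571.

\bibitem{KK}
K.~Kaveh and A.~G.~Khovanskii. Newton--Okounkov bodies, semigroups of
integral points, graded algebras and intersection theory. \textit{Annals
of Mathematics} \textbf{176} (2012), 925--978.

\bibitem{Mat}
Yu.~V.~Matiyasevich. \textit{Hilbert's Tenth Problem}. MIT Press, 1993.

\bibitem{Putnam}
H.~Putnam. An unsolvable problem in number theory. \textit{Journal of
Symbolic Logic} \textbf{25} (1960), 220--232.

\bibitem{Schrijver}
A.~Schrijver. \textit{Theory of Linear and Integer Programming}. Wiley,
1986.

\bibitem{Tarski}
A.~Tarski. \textit{A Decision Method for Elementary Algebra and Geometry}.
University of California Press, 1951.

\bibitem{Vaserstein}
L.~Vaserstein. Polynomial parametrization for the solutions of Diophantine
equations and arithmetic groups. \textit{Annals of Mathematics}
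\textbf{171} (2010), 979--1009.

\end{thebibliography}

\end{document}
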